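# Near-Optimal Pass–Space Tradeoffs for the Cumulants of Count Distinct under Value-Level Uncertainty

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Over a probabilistic data stream, the number of distinct values $F_0$ is a random variable. When tuples exist independently, Cormode and Garofalakis estimate its variance and third central moment to within $\epsilon\mathsf{E}[F_0]$, at essentially the cost of estimating its mean. We show that these results cannot be extended to streams whose items choose among mutually exclusive values, even though the mean remains easy there.

We determine the cost up to polylogarithmic factors. Fix an order $k\ge2$ and a number of passes $p\ge1$, and let $q=\max\{1,\lfloor k/p\rfloor\}$. Consider streams of polynomial length over a domain of size $M$, with $O(\log M)$-bit probabilities. For every $\epsilon$ between $M^{-1/2}$ and a small constant, estimating the $k$th cumulant of $F_0$ to within $\epsilon\mathsf{E}[F_0]$ takes

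$$\tilde\Theta\big(M^{1-1/q}\,\epsilon^{-2/q}\big)$$

bits. In particular, the one-pass cost of the variance is $\tilde\Theta(\sqrt M/\epsilon)$. The lower bound needs only two outcomes per item, while the matching algorithm accepts any number.

**Keywords:** Data Streams, Uncertain Data, Cumulants, Lower Bounds.

## 1. INTRODUCTION

A record-linkage tool may be sure that a record refers to some entity and unsure which one. Its output is then a stream of small distributions over mutually exclusive values. Such *value-level* uncertainty generalizes *tuple-level* uncertainty, where each value is known and only its existence is in doubt. In either model an aggregate has a distribution over possible worlds, and its mean alone says little about how far to trust the answer.

Cormode and Garofalakis [5] therefore studied the variance and higher moments of streaming aggregates. For tuple-level streams, they reduce the variance and third central moment of $F_0$ to a few estimates of a mean, with additive error $O(\epsilon\mathsf{E}[F_0])$. They indicate that the method extends to higher orders, and remark that many of their results carry over to items that encode distributions. The estimation of $\mathsf{E}[F_0]$ does carry over, because it depends only on marginal probabilities. We show that for count distinct the extension stops there.

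**Prior Work.** The value-level stream model is due to Jayram, Kale and Vee [11]. In it, $\mathsf{E}[F_0]$ can be approximated in one pass and polylogarithmic space [12, 16]. We know of no earlier algorithm or lower bound specific to the variance or higher cumulants of $F_0$ in this model.

Our lower bound rests on a communication game with two known relatives. With one round, it is a biased variant of Boolean Hidden (Hyper)Matching [7, 21]. One-way bounds that depend on a gap parameter appear in [13, 14]. With no hidden permutations, it is the Gap-Hamming problem [4]. We claim no novelty for these two extremes.

The closest multi-pass work is that of Assadi and N [2]. They prove an $n^{1-O(p/k)}$ lower bound for noisy gap cycle counting, and complement it with an algorithm that samples vertices and explores around them. Our algorithm uses the same exploration pattern. Their lower bound leaves a constant in the exponent undetermined, whereas we need the exact exponent together with a Gap-Hamming dependence on the accuracy. Other tools are credited where they are used.

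**Our Contributions.** For fixed $k$ and $p$, and under the conditions of Theorem 2.1, we obtain the following.

• **A Lower Bound for Every Order and Number of Passes.** Additive error $\epsilon\mathsf{E}[F_0]$ requires $\Omega(M^{1-1/q}\epsilon^{-2/q})$ bits (Section 4). The $k$th cumulant detects an interaction among $k$ values joined in a tree, and we hide such trees in the stream.

• **A Matching Synopsis.** The *cluster sketch* attains this bound up to polylogarithmic factors (Section 5). It needs no limit on the number of alternatives per item or of items per value. It draws $k$ possible worlds and keeps small connected sets of values on which they disagree.

• **An Exact Pass Threshold.** It follows that, for small constant $\epsilon$, polylogarithmic space is achievable with $\lfloor k/2\rfloor+1$ passes and with no fewer.

## 2. STREAM MODEL AND MAIN RESULT

A stream $\mathcal S$ has $N$ items. Item $i$ is a list of value–probability pairs giving the distribution of a variable $Y_i\in[M]\cup\{\bot\}$, where $\bot$ means absence. The $Y_i$ are independent. Let $F_0$ be the number of distinct elements of $[M]$ among them, and let $\mu=\mathsf{E}[F_0]$. The stream is *tuple-level* if every list has one pair.

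We assume that $N\le M^{O(1)}$ and that probabilities have $O(\log M)$ bits. Thus $\mu\ge M^{-O(1)}$ unless $F_0$ is identically zero. The items arrive in an arbitrary order, which is the same in every pass.

The cumulants of a variable $X$ are defined by $\ln\mathsf{E}[e^{uX}]=\sum_k\kappa_k[X]u^k/k!$. So $\kappa_2$ is the variance and $\kappa_3$ is the third central moment. Cumulants add over independent variables. Joint cumulants are multilinear, and vanish when their arguments split into two independent groups.

An *$\epsilon$-estimator* is a randomized algorithm that, on every stream, outputs $\kappa_k[F_0]\pm\epsilon\mu$ with probability at least $2/3$. Hidden constants may depend on $k$ and $p$, the notation $\tilde O$ hides powers of $\log M$, and $\log$ is to base 2.

THEOREM 2.1. *Fix $k\ge2$ and $p\ge1$, and let $q=\max\{1,\lfloor k/p\rfloor\}$. There is $\epsilon_0>0$ such that, for $M^{-1/2}\le\epsilon\le\epsilon_0$:*

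*1. Every $p$-pass $\epsilon$-estimator uses $\Omega(M^{1-1/q}\epsilon^{-2/q})$ bits, even on streams of $O(M)$ items with at most two outcomes each.*

*2. There is a $p$-pass $\epsilon$-estimator that uses $\tilde O(M^{1-1/q}\epsilon^{-2/q})$ bits.*

The first few exponents of $M$ are as follows.

| | $k=2$ | $k=3$ | $k=4$ | $k=5$ | $k=6$ |
|---|---|---|---|---|---|
| 1 pass | 1/2 | 2/3 | 3/4 | 4/5 | 5/6 |
| 2 passes | 0 | 0 | 1/2 | 1/2 | 2/3 |
| 3 passes | 0 | 0 | 0 | 0 | 1/2 |

## 3. WARM-UP: THE EFFECT OF EXCLUSIVE VALUES

### 3.1 Tuple-Level Streams

The argument of [5] handles every fixed $k$ on tuple-level streams. Let $\bar p_t$ be the probability that value $t$ is absent. Values appear independently, so $\kappa_k[F_0]=\sum_tf(\bar p_t)$, where $f$ is a polynomial of degree $k$ with $f(1)=0$. Hence $\kappa_k[F_0]$ is a fixed linear combination of the sums $\sum_t(1-\bar p_t^{\,j})$ for $j\le k$. The $j$th sum is at most $j\mu$, and equals the expected distinct count when each item is repeated $j$ times. Estimating $k$ means in one pass therefore suffices.

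Relative error, on the other hand, is out of reach even here. Insert $\langle t,\frac12\rangle$ for $t\in A$, and then $\langle t,1\rangle$ for $t\notin B$. The variance is $|A\cap B|/4$. The linear communication bound for set disjointness [20] then forces $\Omega(M)$ space for any fixed number of passes. We therefore keep the additive guarantee of [5].

### 3.2 A Tree of Two-Way Choices

Take a tree whose $k$ nodes are values. For each edge, create an item that picks one of the two endpoints uniformly. Designate nodes $1,\ldots,q$ as *tips*, and suppose that no proper connected set of nodes contains them all. Given $u\in\{0,1\}^q$, also insert tip $j$ with certainty whenever $u_j=0$. Let $h(u)$ be the $k$th cumulant of the resulting distinct count.

LEMMA 3.1. *In the multilinear polynomial representing $h$, the coefficient of $u_1\cdots u_q$ is $-k!/4^{k-1}$.*

*Proof:* Let $X_i$ indicate that no edge picks node $i$, and put $u_i=1$ for nodes that are not tips. Then $F_0=k-\sum_iu_iX_i$, so

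$$h(u)=(-1)^k\sum_{i_1,\ldots,i_k}u_{i_1}\cdots u_{i_k}\,\kappa(X_{i_1},\ldots,X_{i_k}).$$

A term vanishes unless its nodes form a connected set. After reducing with $u_i^2=u_i$, only the $k!$ orderings of the whole tree contribute to $u_1\cdots u_q$.

For a node set $S$, write $w(S)=\prod_{i\in S}2^{-\deg i}$. The moment $\mathsf{E}[\prod_{i\in S}X_i]$ is $w(S)$ if $S$ spans no edge, and zero otherwise. It thus equals $w(S)\sum_F(-1)^{|F|}$, where $F$ ranges over sets of edges within $S$. In a tree, these sets correspond bijectively to partitions of $S$ into connected blocks. Hence

$$\mathsf{E}\Big[\prod_{i\in S}X_i\Big]=\sum_{\text{such partitions}}\ \prod_{\text{blocks }B}(-1)^{|B|-1}w(B).$$

The moment–cumulant relation determines joint cumulants uniquely, so that of a connected set $B$ is $(-1)^{|B|-1}w(B)$. For the whole tree this is $(-1)^{k-1}4^{-(k-1)}$. ∎

EXAMPLE 3.2. *Take the path $x,y,z$ with tips $x$ and $z$, and let $X$ be Bernoulli with mean $1/4$. With no tip inserted, $F_0$ is distributed as $2-X$. With one tip inserted it is distributed as $2+X$, and with both as $3-X$. Since $\kappa_3[X]=\frac3{32}$, we get $h(1,1)-h(0,1)-h(1,0)+h(0,0)=-\frac38=-3!/4^2$.*

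## 4. THE LOWER BOUND

### 4.1 The Hidden Spider Game

A *spider* consists of $q$ paths, called *legs*, that leave a common center. Leg $j$ has $d_j$ edges, called *links*, and ends at tip $j$. If $q\ge2$, we require $d_1=p-1$ and $d_j\ge p$ for $j\ge2$. If $q=1$, we take $d_1=0$. A leg of length zero has the center as its tip.

Each node carries a copy of $[n]$, called its *layer*. There are two kinds of players.

- For each link, a *link player* holds a permutation from the layer nearer the center to the other layer. We view it as a set of $n$ pairs.
- For each tip $j$, two *sign players* hold vectors $x_j\in\{\pm1\}^n$ and $y_j\in\{\pm1\}^n$, indexed by that tip's layer.

The permutations, written collectively as $\pi$, form $n$ disjoint copies of the spider. Let $\sigma_j$ be their composition along leg $j$. The *parity* of the copy centered at $v$ is

$$\chi_v=\prod_{j=1}^qx_j(\sigma_jv)\,y_j(\sigma_jv).$$

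Under the distribution $P_0$, all inputs are independent and uniform. The distribution $P_\eta$ has density $\prod_v(1+\eta\chi_v)$ with respect to $P_0$.

A protocol has $p$ rounds, in each of which every player writes $s\ge1$ bits on a blackboard. The sign players go first. Next come the link players of leg 1, *from the tip toward the center*, then those of leg 2 in the same direction, and so on. The output $o\in\{0,1\}$ is a function of the blackboard. Let $\mathrm{acc}(\eta)=P_\eta[o=1]$.

THEOREM 4.1. *Fix $p$ and a spider as above. For $0\le\eta\le1/4$, every deterministic protocol satisfies*

$$|\mathrm{acc}(\eta)-\mathrm{acc}(0)|=O\Big(\eta\sqrt{1+n(s/n)^q}\Big).$$

We first deduce the streaming bound.

*Proof of Theorem 2.1(1):* Let $n=\lfloor M/k\rfloor$, and suppose first that $q\ge2$. Give leg 1 length $p-1$ and the other legs length $p$, and then lengthen the last leg by $k-qp$. The spider has exactly $k$ nodes. Use the elements of its layers as values.

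The players generate a stream in their speaking order. A sign player inserts, with certainty, each element whose sign is $-1$. A link player inserts a uniform two-way choice for each of its pairs.

The $n$ copies involve disjoint values and disjoint items. Therefore $\kappa_k[F_0]=\sum_vh(u(v))$, where

$$u_j(v)=\tfrac14\big(1+x_j(\sigma_jv)\big)\big(1+y_j(\sigma_jv)\big).$$

Under $P_\eta$, these $n$ summands are independent, identically distributed and bounded. Only the monomial $u_1\cdots u_q$ is correlated with $\chi_v$ under $P_0$. By Lemma 3.1, moving from $P_0$ to $P_\eta$ shifts the mean of the sum by $\gamma\eta n$, where $\gamma=-k!\,4^{1-k-q}\ne0$.

If $q=1$, the first player also inserts $\langle a,\beta\rangle$ for every $a\in[n]$. Here $\beta$ is a dyadic constant for which the Bernoulli cumulant $\kappa_k=\beta+O(\beta^2)$ is nonzero. Then $h(u)$ is a nonzero multiple of $u_1$, and the same conclusion holds with another constant $\gamma\ne0$.

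Under either distribution, Chebyshev's inequality puts the sum within $O(\sqrt n)$ of its mean with probability $23/24$. Both $\sqrt n$ and $\epsilon\mu$ are $O(\epsilon n)$. So, with probability at least $5/8$, an $\epsilon$-estimator is within $C\epsilon n$ of that mean, for a constant $C$.

Set $\eta=3C\epsilon/|\gamma|$ and threshold the estimate halfway between the two means. The two acceptance probabilities differ by at least $1/4$, and this remains true for some fixing of the estimator's coins. If the estimator uses $s$ bits, the players simulate it by writing its memory state. For small enough $\epsilon_0$, Theorem 4.1 gives $n(s/n)^q=\Omega(\epsilon^{-2})$, which is the claimed bound. ∎

### 4.2 Reduction to Zero Bias

For the rest of Section 4, inputs are drawn from $P_0$. Let $\Gamma(n)$ be the maximum of $|\mathsf{E}[o\sum_v\chi_v]|$ over protocols with $s$-bit messages and layers of size $n$. The main work is the following bound.

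LEMMA 4.2. $\Gamma(n)^2=O(1+n(s/n)^q)$.

It implies the theorem by a restriction argument familiar from the coin problem [1, 8].

*Proof of Theorem 4.1:* Differentiate the density of $P_\eta$, and expand each remaining factor as $1+\eta\chi_u=(1-\eta)+\eta(1+\chi_u)$. This gives

$$\mathrm{acc}'(\eta)=\sum_{T\subseteq[n]}\eta^{|T|}(1-\eta)^{n-1-|T|}\;\mathsf{E}\Big[\prod_{u\in T}(1+\chi_u)\cdot o\sum_{v\notin T}\chi_v\Big].$$

Condition on all pairs and signs of the copies centered in $T$. These determine the product over $T$, which is nonnegative and has mean 1. What remains is a protocol on a uniform instance of size $n-|T|$. Hence

$$|\mathrm{acc}'(\eta)|\le(1-\eta)^{-1}\,\mathsf{E}[\Gamma(n-L)],\qquad L\sim\mathrm{Bin}(n,\eta).$$

The event $L>n/2$ has probability $O(1/n)$. Since $\Gamma(n-L)\le n$, it contributes $O(1)$. Apply Lemma 4.2 when $L\le n/2$, and integrate over $\eta$. ∎

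In proving Lemma 4.2 we may assume $n^{1-1/q}\le s\le n$. Shorter messages can be padded, and for longer ones the trivial bound $\Gamma(n)^2\le n$ suffices.

For a nonnegative random variable $X$, write $X\preceq b$ if $\mathsf{E}[X^\ell]=O(b^\ell)$ for every fixed positive integer $\ell$. By Minkowski's and Hölder's inequalities, a constant number of such bounds may be added or multiplied.

### 4.3 Exposing the Links

We make the link players announce what their messages have effectively revealed. This is the density-restoring partition of Göös, Pitassi and Watson [10]. Related decompositions have been used for pointer chasing [15] and for matchings in streams [6].

Given the blackboard, the inputs are independent, and each is uniform on some set. For a link player, call this set $A$. We maintain a set $K$ of *exposed* pairs, contained in every member of $A$, with the invariant

$$\Pr_{\pi'\in A}[F\subseteq\pi']\le(6/n)^{|F|}\quad\text{for every set }F\text{ of pairs disjoint from }K.\tag{1}$$

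Initially $K=\emptyset$, and (1) follows from $n(n-1)\cdots(n-\ell+1)\ge(n/e)^\ell$.

Suppose that the player's message shrinks $A$ to $A'$. Start with $R=A'$, and repeat the following until $R$ is empty. Choose an inclusion-maximal $F$, disjoint from $K$ and possibly empty, with $\Pr_{\pi'\in R}[F\subseteq\pi']\ge(6/n)^{|F|}$. Then remove from $R$ the *piece* $\{\pi'\in R:F\subseteq\pi'\}$.

The player announces the piece containing its input. That piece becomes the new $A$, and its $F$ is added to $K$. Maximality of $F$ restores (1). The original messages are computed as before.

Let $\tau$ be this augmented blackboard *at the moment when the sign players finish round $p$*. The link players have then spoken $p-1$ times, and $o$ is a function of $(\tau,\pi)$. Let $D_j$ be the set of centers whose entire $j$th leg is exposed in $\tau$.

LEMMA 4.3. *Suppose $p,q\ge2$.*

*(a) If $v\notin D_j$, then $\Pr[\sigma_jv=a\mid\tau]\le7^{d_j}/n$ for every $a$.*

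*(b) For every nonempty $J\subseteq[q]$, we have $|\bigcap_{j\in J}D_j|\preceq n(s/n)^{|J|}$.*

*Proof:* (a) By (1), the transition matrix of a link is entrywise at most the partial permutation matrix of its exposed pairs, plus $6/n$ times the all-ones matrix. Multiply these bounds along the leg and expand. The term that uses only exposed pairs is zero in row $v$. A term that uses the second matrix $i\ge1$ times has entries at most $6^i/n$. Summing gives (a).

(b) We proceed in three steps.

*Few pairs are exposed.* For one link player, put $\Phi=\log(n!/|A|)-|K|\log(n/6)$, which is initially zero. Since $|A|\le(n-|K|)!$, we have $\Phi\ge|K|\log(6/e)\ge|K|$.

A turn increases $\Phi$ by at most $\log(|A|/|A'|)+\log(|A'|/|R|)$, where $R$ is the set from which the announced piece was removed. The first term exceeds $s+u$ with probability at most $2^{-u}$, because there are $2^s$ messages. The second exceeds $u$ with probability at most $2^{-u}$, because the pieces concerned have total size at most $2^{-u}|A'|$. Hence $|K|\preceq s$.

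*Joining two exposed parts is costly.* A *pattern* $(U,\phi)$ is a nonempty connected set $U$ of links, together with a turn $\phi(f)$ of the player of each $f\in U$ during the first $p-1$ rounds. There are $O(1)$ patterns. Let $\mathrm{cnt}(U,\phi)$ count the copies in which, for every $f\in U$, the pair over $f$ becomes exposed at turn $\phi(f)$.

Call $f$ a *source* if its turn precedes those of all links of $U$ that share a node with it. Put $b_r=n(s/n)^{\min\{r,q\}}\ge1$. We claim that a pattern with $r$ sources satisfies

$$\mathrm{cnt}(U,\phi)\preceq b_r.\tag{2}$$

We use induction on $|U|$. A single link is covered by $|K|\preceq s=b_1$. Otherwise, remove the link $f$ with the latest turn. This leaves patterns $U_1$ and $U_2$ on its two sides, one of which may be empty. Their numbers of sources satisfy $r_1+r_2=r$. If one side is empty, the count is at most that of the other side.

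If neither is empty, then before turn $\phi(f)$ the blackboard determines sets $L_1,L_2$ in the two layers of $f$. They consist of the elements on copies counted for $U_1$ and for $U_2$. Thus $\mathrm{cnt}(U,\phi)\le X$, where $X$ counts the still unexposed pairs of $f$'s permutation that lie in $L_1\times L_2$.

By (1), the $\ell$th factorial moment of $X$, given the blackboard before that turn, is at most $\nu^\ell$, where $\nu=6|L_1||L_2|/n$. Its $\ell$th conditional moment is therefore $O((1+\nu)^\ell)$. By induction, $X\preceq1+b_{r_1}b_{r_2}/n\le2b_r$. This proves (2).

*Every complete leg contains a source.* Let $U$ be the union of the legs in $J$, with any $\phi$. List the links of one of these legs outward as $f_1,\ldots,f_d$. If $\phi(f_i)<\phi(f_{i-1})$ for some $i\ge2$, the last such $f_i$ is a source.

Otherwise the turns increase outward. The players speak in the opposite direction, so the $d$ turns lie in $d$ different rounds. This is impossible for a leg $j\ge2$, which has $d\ge p$. For leg 1, it forces $\phi(f_1)$ into round 1. That turn precedes every turn of the other legs, so $f_1$ is a source.

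Thus $r\ge|J|$. Summing (2) over $\phi$ proves (b). ∎

### 4.4 Pinning the Signs

To obtain the square root in Theorem 4.1, we must control correlations between signs. We do so by revealing random coordinates, as in the pinning lemma [18, 19].

Let $z$ be a random vector in $\{\pm1\}^n$. To *pin* it, draw $t$ uniformly from $[0,1/2]$, put each coordinate in a set $B$ independently with probability $t$, and reveal $(B,z_B)$. Let $\tilde z$ be $z$ with the coordinates in $B$ set to zero. Let $m_z$ and $C_z$ be the mean vector and covariance matrix of $\tilde z$ given $(B,z_B)$. Define

$$\alpha_z(a)=\mathsf{E}\Big[m_z(a)^2+\sum_{b\ne a}C_z(a,b)^2\Big].$$

LEMMA 4.4. *If $z$ has entropy at least $n-c$, then $\alpha_z(a)\le3$ for every $a$, and $\sum_a\alpha_z(a)\le12c$.*

*Proof:* For $S\subseteq[n]\setminus\{a\}$, let $g_a(S)=\mathsf{E}\big[\mathsf{E}[z_a\mid z_S]^2\big]\in[0,1]$. For $b\notin S\cup\{a\}$, Cauchy–Schwarz and $\mathsf{Var}[z_b\mid z_S]\le1$ give

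$$g_a(S\cup\{b\})-g_a(S)=\mathsf{E}\,\mathsf{Var}\big[\mathsf{E}[z_a\mid z_S,z_b]\ \big|\ z_S\big]\ge\mathsf{E}\big[\mathsf{Cov}(z_a,z_b\mid z_S)^2\big].$$

Let $\psi_a(t)=\mathsf{E}[g_a(S_t)]$, where $S_t$ contains each coordinate other than $a$ with probability $t$. Then $\psi_a'(t)$ is the sum over $b$ of the expected increments above. So $\psi_a$ is nondecreasing, and at a given rate $t$,

$$\mathsf{E}[m_z(a)^2]\le\psi_a(t),\qquad\sum_{b\ne a}\mathsf{E}[C_z(a,b)^2]\le\psi_a'(t).$$

Averaging over $t\in[0,1/2]$ gives $\alpha_z(a)\le3\psi_a(1/2)\le3$.

Now order the coordinates by independent uniform times in $[0,1]$, and apply the chain rule for entropy. A sign with mean $m$ has entropy at most $1-m^2/2$. Therefore

$$c\ge\frac12\sum_a\int_0^1\psi_a(t)\,dt\ge\frac14\sum_a\psi_a(1/2),$$

and the second bound follows. ∎

### 4.5 Bounding the Correlation

We now combine the two tools. Girish *et al.* [8] also control covariances in order to bound such a correlation, in the setting of two-party XOR functions.

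*Proof of Lemma 4.2:* Given $\tau$, each of the $2q$ sign vectors $z$ is uniform on a set, whose size we write as $2^{n-c_z}$. With the other inputs fixed, $\tau$ is determined by the $ps$ bits written by the holder of $z$. Hence $\Pr[c_z>ps+u]\le2^{-u}$, and $c_z\preceq s$.

Pin the $2q$ vectors independently, and apply Lemma 4.4 to their laws given $\tau$. The functions $\alpha_j=\alpha_{x_j}+\alpha_{y_j}$ depend only on $\tau$, and

$$0\le\alpha_j\le6,\qquad\|\alpha_j\|_1\preceq s.\tag{3}$$

Let $V$ consist of $\tau$, $\pi$ and everything revealed by pinning. Define $\tilde\chi_v$ like $\chi_v$, with each $z$ replaced by $\tilde z$, and put $X=\sum_v\tilde\chi_v$. The pinned sets are independent of the inputs, so $\mathsf{E}[oX]=(3/4)^{2q}\,\mathsf{E}[o\sum_v\chi_v]$. Since $V$ determines $o$, it suffices to show that

$$\mathsf{E}\big[\mathsf{E}[X\mid V]^2\big]=O(n(s/n)^q).$$

Given $V$, the sign vectors are still independent. Reindex those of leg $j$ by centers, through $\sigma_j$. For a subset $I$ of the $2q$ vectors, define the matrix

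$$\Psi_I(v,u)=\prod_{z\in I}C_z(v,u)\prod_{z\notin I}m_z(v)m_z(u).$$

Then $\mathsf{E}[\tilde\chi_v\tilde\chi_u\mid V]=\sum_I\Psi_I(v,u)$ and $\mathsf{E}[X\mid V]^2=\sum_{v,u}\Psi_\emptyset(v,u)$. Unconditionally, $\mathsf{E}[\tilde\chi_v\tilde\chi_u]=0$ for $v\ne u$. Subtracting these zero terms gives

$$\mathsf{E}\big[\mathsf{E}[X\mid V]^2\big]=\mathsf{E}\Big[\sum_v\Psi_\emptyset(v,v)-\sum_{I\ne\emptyset}\sum_{v\ne u}\Psi_I(v,u)\Big].\tag{4}$$

Put

$$w_j(v)=\sum_{z\in\{x_j,y_j\}}\Big(m_z(v)^2+\sum_{u\ne v}C_z(v,u)^2\Big).$$

We claim that each $I$ contributes at most $\sum_v\prod_jw_j(v)$ inside the expectation in (4).

*Case 1: no leg has both of its vectors in $I$.* The matrix $\Psi_I$ is an entrywise product of positive semidefinite matrices, so it is positive semidefinite. Minus its off-diagonal sum is therefore at most its trace. In $\Psi_I(v,v)$, each leg supplies a factor $m_z(v)^2\le w_j(v)$, and all other factors lie in $[0,1]$. This bounds the trace as claimed, and also covers $I=\emptyset$.

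*Case 2: $I$ contains both vectors of some leg $i$.* For $u\ne v$, each of the two factors from a leg $j\ne i$ has absolute value at most $\sqrt{w_j(v)}$. For leg $i$, we have $\sum_{u\ne v}|C_{x_i}(v,u)C_{y_i}(v,u)|\le w_i(v)$. This proves the claim.

Given $(\tau,\pi)$, the variables $w_1(v),\ldots,w_q(v)$ are independent, with means $\alpha_j(\sigma_jv)$. So (4) is at most $4^q\,\mathsf{E}[\Xi]$, where

$$\Xi=\mathsf{E}\Big[\sum_v\prod_j\alpha_j(\sigma_jv)\ \Big|\ \tau\Big].$$

If $p=1$ or $q=1$, then $\sigma_1$ is the identity and any other $\sigma_j$ are independent and uniform given $\tau$. In that case $\Xi=n^{1-q}\prod_j\|\alpha_j\|_1$.

Otherwise, group the centers $v$ by the set $J=\{j:v\in D_j\}$. The legs are independent given $\tau$, so Lemma 4.3(a) yields

$$\Xi\le\sum_{J\subseteq[q]}\Big|\bigcap_{j\in J}D_j\Big|\;6^{|J|}\prod_{j\notin J}\frac{7^{d_j}\|\alpha_j\|_1}{n},$$

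where the empty intersection is $[n]$. By (3), together with Lemma 4.3(b) in the second case, $\Xi\preceq n(s/n)^q$. ∎

## 5. ESTIMATING CUMULANTS WITH THE CLUSTER SKETCH

### 5.1 A Local Estimator

Draw $k$ independent possible worlds. Arrange them as a table $\omega$, with a row for each item and a column for each $r\in\mathbb Z_k$. A row *hits* the values it contains. A value is *saturated* if it occurs in every column, and *live* if it occurs in some columns but not all. Let $G(\omega)$ be the graph that joins two values when some row hits both.

With $\zeta$ a primitive $k$th root of unity, put

$$Z_t=\sum_r\zeta^r\,\mathbf 1[t\text{ occurs in column }r].$$

This is zero unless $t$ is live. A *cluster* is a nonempty set $T$ of at most $k$ live values that induces a connected subgraph of $G(\omega)$. Define

$$z(T)=\frac1k\,\mathrm{Re}\sum_{(t_1,\ldots,t_k):\ \{t_1,\ldots,t_k\}=T}Z_{t_1}\cdots Z_{t_k},\qquad W=\sum_{\text{clusters }T}z(T).$$

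Note that $|z(T)|=O(1)$.

LEMMA 5.1. $\mathsf{E}[W]=\kappa_k[F_0]$.

*Proof:* We start from Good's formula [9]. The variable $Z=\sum_tZ_t$ equals $\sum_r\zeta^rF_0^{(r)}$, where the $F_0^{(r)}$ are independent copies of $F_0$. Its $j$th cumulant is $\kappa_j[F_0]\sum_r\zeta^{rj}$, which vanishes for $1\le j<k$. Hence $\mathsf{E}[Z^k]=k\,\kappa_k[F_0]$.

It remains to show that disconnected terms of $Z^k$ contribute nothing in expectation. Fix $(t_1,\ldots,t_k)$ with value set $T$, and fix a proper subset $T'\subset T$ containing $t_1$. Consider the event that $T'$ is a component of the subgraph induced on $T$.

Cyclically shift by one column every row that hits $T'$. This is a probability-preserving bijection on tables, and it leaves $G(\omega)$ unchanged. On our event, the shifted rows miss $T\setminus T'$. The shift therefore multiplies $Z_{t_1}\cdots Z_{t_k}$ by $\zeta^\ell$, where $\ell=|\{j:t_j\in T'\}|$. Since $0<\ell<k$, the product has expectation zero on this event. Sum over $T'$. ∎

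EXAMPLE 5.2. *Let $k=2$, and let the stream be one uniform choice between $x$ and $y$. If the two worlds agree, there are no clusters. Otherwise $z(\{x\})=z(\{y\})=\frac12$ and $z(\{x,y\})=-1$. So $W=0=\mathsf{Var}[F_0]$. The singletons alone have expected total $\frac12$, which is the answer that the tuple-level formula would give.*

The *record* of a value lists the rows that hit it, with their indices, up to and including the row that saturates it. For an unsaturated value, it lists all rows that hit it.

Records are short. Condition on which rows hit $t$. By symmetry, each of them has $t$ in a given column with probability at least $1/k$, independently of the others. So the record of $t$ has more than $\Delta$ rows with probability at most $ke^{-\Delta/k}$.

Let $\omega^{-i}$ be $\omega$ with row $i$ deleted. Call $\omega$ *light* if all records have at most $\Delta=\lceil C\log M\rceil$ rows, in $\omega$ and in every $\omega^{-i}$. By a union bound, a large constant $C$ makes the probability of not being light smaller than any prescribed inverse power of $M$. Every quantity averaged below is at most $M^{O(1)}$, and every target bound is at least $M^{-O(1)}$. It thus suffices to bound these quantities on light tables.

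Let $H$ be the number of values that are hit, so that $\mathsf{E}[H]\le k\mu$.

LEMMA 5.3. $\mathsf{Var}[W]=\tilde O(\mu)$.

*Proof:* The rows are independent, so the Efron–Stein inequality [3, Theorem 3.1] gives

$$\mathsf{Var}[W]\le\mathsf{E}\sum_i\big(W(\omega)-W(\omega^{-i})\big)^2.$$

Let $\omega$ be light. A set $T$ affects the $i$th difference only if row $i$ hits it and it is a cluster in one of the two tables. In that case $T$ is connected in $G(\omega)$. Its values are also unsaturated in $\omega^{-i}$, so each is hit by at most $\Delta+1$ rows of $\omega$ and has degree at most $k(\Delta+1)$.

There are therefore $\tilde O(1)$ such sets for each $i$. There are none unless row $i$ hits a value that is hit by at most $\Delta+1$ rows. At most $(\Delta+1)H$ rows do so. The sum is thus $\tilde O(H)$. ∎

### 5.2 Sampling Clusters in $p$ Passes

Each additional pass lets us explore one step further from a sampled value. The number of starting points needed is given by a covering bound of Meir and Moon [17].

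LEMMA 5.4. *A connected graph on $\ell$ vertices has a set of at most $\max\{1,\lfloor\ell/p\rfloor\}$ vertices such that every vertex is within distance $p-1$ of the set.*

*Proof:* Root a spanning tree. If its depth is less than $p$, take the root. Otherwise take the ancestor $u$ at distance $p-1$ from a deepest vertex. Its subtree has at least $p$ vertices, all within distance $p-1$ of $u$. If fewer than $p$ vertices lie outside this subtree, they too are within distance $p-1$ of $u$. If at least $p$ do, apply induction to them. ∎

For each cluster $T$, choose such a set $D(T)\subseteq T$ by a fixed rule applied to its induced subgraph. Then $|D(T)|\le q$. Sample a set $U_1\subseteq[M]$ by a $2q$-wise independent hash function, at a rate $\rho\ge M^{-O(1)}$ that is a power of $1/2$. Define

$$\hat W=\sum_{\text{clusters }T:\ D(T)\subseteq U_1}\rho^{-|D(T)|}z(T).$$

Figure 1 computes this quantity without storing the table.

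---

**procedure** ClusterSketch($\rho$)

**Output:** A sample of $\hat W$.

1. Choose the hash function that defines $U_1$.
2. **for** pass $j=1$ **to** $p$ **do**
   - Generate row $i$ when item $i$ arrives. In pass 1, draw it afresh. In later passes, replay it if it was stored earlier. Otherwise draw it conditioned on missing every value of $U_{j-1}$ that, according to its record, is not saturated before row $i$.
   - Store the nonempty records of the values in $U_j$.
   - After the pass, form $U_{j+1}$ by adding to $U_j$ all values that appear in the records of its live values.
3. **return** the sum defining $\hat W$, taken over clusters contained in $U_p$.

**Figure 1: The basic $p$-pass estimator.**

---

The conditional draws are made by weighted reservoir sampling over the item's list, so long lists need no extra space.

LEMMA 5.5. *ClusterSketch has mean $\kappa_k[F_0]$ and variance at most $\Lambda\mu\rho^{-q}$, where $\Lambda=\tilde O(1)$. Its records occupy $\tilde O(\rho\mu)$ bits in expectation.*

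*Proof:* Fix $U_1$. A table produces a given feasible collection of records for $U_j$ exactly when two conditions hold. The stored rows must have their stored contents, and each other row must miss the values of $U_j$ that are not yet saturated. These are separate conditions on separate rows. Pass $j+1$ therefore redraws the table from its conditional law given the records. By induction, the last table has the law of $\omega$, is independent of $U_1$, and agrees with all stored records.

If $D(T)\subseteq U_1$, the choice of $D(T)$ gives $T\subseteq U_p$. The records of live values are complete, so they determine $z(T)$ and the subgraph induced on $T$. The output is thus $\hat W$. Since $\mathsf{E}[\hat W\mid\omega]=W$, Lemma 5.1 gives the mean.

On a light table, each live value lies in $\tilde O(1)$ clusters. Given $\omega$, each term of $\hat W$ has variance $O(\rho^{-q})$, and terms of disjoint clusters are uncorrelated. Hence $\mathsf{Var}[\hat W\mid\omega]=\tilde O(H\rho^{-q})$. Taking expectations and adding Lemma 5.3 gives the variance bound.

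Finally, on a light table, each sampled value that is hit leads to $\tilde O(1)$ stored rows. The expected number of such values is at most $k\rho\mu$. ∎

*Proof of Theorem 2.1(2):* Suppose that we have a guess $g\in[\mu,4\mu]$, and put $\theta=400\Lambda/(\epsilon^2g)$. If $\theta\le1$, run one sketch with $\theta^{1/q}\le\rho<2\theta^{1/q}$. Otherwise, average $\lceil\theta\rceil$ independent sketches with $\rho=1$. These need no hash functions, and a sketch with no records takes no space.

In both cases the variance is at most $\Lambda\mu/\theta\le\epsilon^2\mu^2/100$. So the error exceeds $\epsilon\mu/2$ with probability at most $1/25$. Evaluating the output with $O(\log M)$-bit precision adds less than $\epsilon\mu/2$. The expected space is

$$\tilde O\big(g^{1-1/q}\epsilon^{-2/q}+\epsilon^{-2}\big)\le\tilde O\big(M^{1-1/q}\epsilon^{-2/q}\big),$$

since $g\le4M$ and $\epsilon^{-2}\le M$.

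Run this procedure in parallel for the $O(\log M)$ powers of two $g$ in the possible range. Abandon any run that exceeds 100 times the last bound. A run with a correct guess is abandoned with probability at most $1/100$.

During the first pass, also compute a $(1\pm\frac15)$-approximation of $\mu$ with failure probability $1/100$. This takes polylogarithmic space [16, Theorem 3], and identifies a guess in $[\mu,4\mu]$. Return the answer of that run. The total failure probability is below $1/3$. ∎
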